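# MIXING TIMES OF SUCCESSIVE SUBSTITUTION SAMPLING FOR INCOMPLETE DATA

Claude

*Autonomous unpublished manuscript*

Suppose that a distribution function has a mixture of Dirichlets as its prior, and that some of the $n$ observations are known only to lie in given sets. Doss (1994) introduced a successive substitution sampler for the posterior and proved that it converges from almost every starting point. We bound the number $T$ of iterations needed from the worst starting point. We impose regularity conditions on the prior, which hold for instance for exponential and normal families with compact parameter space, and we require the cells cut out by the censoring sets to have prior mass at least a fixed negative power of $n$. The worst-case order of $\log T$ is then exactly $\log n$ for right censoring and $n\log n$ for arbitrary sets. For interval censoring in which a fixed number (at least three) of points suffices to meet all the intervals, it is exactly $n^{1/3}(\log n)^{2/3}$. The upper bounds come from a Poincaré inequality that holds for every mixture of Dirichlet priors with nonatomic parameters. The two superpolynomial lower bounds also hold for the exponential family with a Gamma prior.

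*Key words and phrases.* Dirichlet prior, successive substitution sampling, interval censoring, spectral gap, mixing time.

**1. Introduction and summary.** In survival studies a lifetime is often not recorded exactly. One may learn only that it exceeds a censoring time, or that it falls between two examinations. Doss (1994) treated the general form of this problem, in which $X_1,\dots,X_n$ are i.i.d. from $F$, each $X_i$ is known to lie in a set $A_i$, and the prior on $F$ is a mixture of Dirichlets [Ferguson (1973), Antoniak (1974)]. His algorithm alternately imputes the $X_i$ and redraws $F$. His main result, Theorem 4, says that under certain positivity conditions the chain converges in total variation from almost every starting point. It rests on the ergodic theorem of Athreya, Doss and Sethuraman (1996) and gives no rate.

Related Pólya urn samplers for censored data were studied by Doss, Huffer and Lawson (1997) and by Doss and Huffer (2003), who also give an exact sampling method for right-censored data. Petrone, Roberts and Rosenthal (1999) proved uniform ergodicity, with a quantitative bound, for Gibbs samplers for Dirichlet process mixtures, and left sharper general bounds open. We therefore claim no novelty for geometric convergence on a fixed data set. Our concern is how the rate depends on the sample size.

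The usual route to a rate is a minorization. If $m$ observations are censored and the Dirichlet parameter has total mass $M$, the minorization constant in Theorem 3 of Doss (1994) is at most $(M/n)^m$. Even if it held on the whole state space, it would call for about $(n/M)^m$ iterations or more, whatever the type of censoring. Polynomial bounds are known for several data augmentation algorithms under log-concavity assumptions [Lee and Zhang (2024), Cui and Qin (2025)], but a Dirichlet density with small parameters is far from log-concave. We know of no earlier subexponential upper bound, and no superpolynomial lower bound, for Doss's sampler under interval censoring.

In this paper we obtain both, and they match up to the constant in the exponent. Let $T$ be the mixing time from the worst starting point. Under conditions (C1) and (C2) below, and for data whose cells have prior mass at least a fixed negative power of $n$, Theorem 1 gives the following orders.

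| Censoring sets | Worst-case order of $\log T$ |
|---|---|
| Right half-lines | $\log n$ |
| Intervals that can all be met by $\tau_0$ points, with $\tau_0\ge3$ fixed | $n^{1/3}(\log n)^{2/3}$ |
| Arbitrary | $n\log n$ |

Any number of uncensored observations is allowed. The upper bound in the second line covers studies of bounded duration in which examinations are a fixed minimum time apart.

The idea behind the upper bounds is to add a few atoms to $F$. The weights of the new atoms, of the uncensored values and of the rest of $F$ then have a log-concave conditional distribution, and within this family one can pass from $F$ to a distribution that retains none of its other atoms. Each new atom costs a polynomial factor. So the spectral gap is controlled by the number of atoms needed to nearly maximize the likelihood. For intervals this leads to the exponent $1/3$, which is familiar from maximum likelihood estimation under interval censoring [Groeneboom and Wellner (1992)].

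Section 2 describes the algorithm and states the main result. Section 3 constructs the slow examples, and Section 4 proves the upper bounds. Section 5 discusses what is left open.

**2. The algorithm and its mixing time.**

2.1. *Preliminaries.* For $\theta\in\Theta$ let $\alpha_\theta$ be a finite, nonnull, nonatomic measure on $R$, measurable in $\theta$, and put $M_\theta=\alpha_\theta(R)$. We take $\theta\sim\nu$, then $F$ from the Dirichlet prior $\mathcal D_{\alpha_\theta}$, and then $n\ge2$ observations from $F$.

The first $m\ge1$ observations are censored to Borel sets $A_1,\dots,A_m$, and we write $\mathbf X=(X_1,\dots,X_m)$. The other $n_u=n-m$ are observed exactly, and take distinct values $z_1,\dots,z_d$ with multiplicities $u_1,\dots,u_d$. Let $\nu'$ be the conditional distribution of $\theta$ given the uncensored values, and put $\beta_\theta=\alpha_\theta+\sum_l u_l\delta_{z_l}$.

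We write $\lambda$ for Lebesgue measure and $(x)_k=x(x+1)\cdots(x+k-1)$. For a finite measure $G$, let $|G|$ be its total mass and $G_A$ its normalized restriction to $A$, and put

$$G^\times(d\mathbf x)=\prod_{i=1}^m 1_{A_i}(x_i)\,G(dx_i),\qquad L(G)=\prod_{i=1}^m G(A_i).$$

The posterior distribution of $(\theta,F,\mathbf X)$ is

$$\Pi(d\theta,dF,d\mathbf x)=Z^{-1}\,\nu'(d\theta)\,\mathcal D_{\beta_\theta}(dF)\,F^\times(d\mathbf x),\tag{2.1}$$

where $Z\le1$ is assumed positive. Let $\pi$ be the marginal distribution of $\mathbf X$. Let $\nu_{\mathbf x}$ be any version of the conditional distribution of $\theta$ given $\mathbf X=\mathbf x$, such as formula (2.8) of Doss (1994). Starting from $\mathbf X^{(0)}\in\prod_iA_i$, iteration $k$ of the algorithm is as follows.

1a. Draw $\theta^{(k)}$ from $\nu_{\mathbf X^{(k-1)}}$.

1b. Draw $F^{(k)}$ from the Dirichlet distribution with parameter $\beta_{\theta^{(k)}}+\sum_{i\le m}\delta_{X_i^{(k-1)}}$.

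2\. Draw $X_i^{(k)}$ from $F^{(k)}_{A_i}$, independently for $i\le m$.

Let $P$ be the transition kernel of $\mathbf X^{(k)}$. In any two-block Gibbs sampler the two marginal chains are reversible, their operators are nonnegative, and they have the same spectral gap [Liu, Wong and Kong (1994)]. Here this gap is

$$\gamma=\inf_f\frac{\mathcal E(f)}{\operatorname{Var}_\pi f},\qquad \mathcal E(f)=\langle f,f-Pf\rangle_\pi=E_\Pi\operatorname{Var}\{f(\mathbf X)\mid\theta,F\},$$

where $f$ ranges over bounded functions with positive variance. Taking an indicator shows that for either marginal chain, run in stationarity,

$$\gamma\le\frac{2\Pr\{\text{a given step goes from }S\text{ to }S^c\}}{\min\{\Pi(S),\Pi(S^c)\}}.\tag{2.2}$$

The mixing time is

$$T=\min\Big\{k\ge1:\ \sup_{\mathbf x}\sup_B|P^k(\mathbf x,B)-\pi(B)|\le\tfrac14\Big\}.$$

Steps 1a and 1b use the conditional distributions of $\Pi$. Hence, by the usual submultiplicativity, *every* starting point satisfies

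$$\sup_B\Big|\Pr\{(\theta^{(k)},F^{(k)},\mathbf X^{(k-1)})\in B\}-\Pi(B)\Big|\le2^{-\lfloor(k-1)/T\rfloor}.\tag{2.3}$$

A bound on $T$ is thus a quantitative and uniform version of statement (4.1) of Doss (1994).

The self-adjoint operator $P^T-\pi$ has norm at most $1/2$ on $L^\infty(\pi)$, hence on $L^1(\pi)$, and by interpolation on $L^2(\pi)$. So $(1-\gamma)^T\le1/2$, which gives

$$T\ge1/(2\gamma).\tag{2.4}$$

2.2. *The main result.* We use one condition on the prior for the upper bounds and another for the lower bounds.

(C1) There are finite measures $\underline\alpha$ and $\overline\alpha$ such that $\underline\alpha\le\alpha_\theta\le\overline\alpha$ for all $\theta$, the density $\rho=d\overline\alpha/d\underline\alpha$ exists, and $\int\log\rho\,d\overline\alpha<\infty$.

(C2) The masses $M_\theta$ are bounded away from $0$ and $\infty$. There are a bounded interval $J$ of positive length and constants $c_0,c_1>0$ such that $\alpha_\theta\le c_1\lambda$ on $J$ for all $\theta$, and $\alpha_\theta\ge c_0\lambda$ on $J$ for all $\theta$ in a set $\Theta_1$ with $\nu(\Theta_1)>0$.

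Both conditions hold for a single Dirichlet prior with a continuous density. They also hold for the exponential and normal families when $M_\theta$ is constant and $\Theta$ is compact. In these cases we may take $\underline\alpha\ge c_0\lambda$ on $J$. Condition (C2) holds as well for the exponential family with the Gamma prior used by Doss.

By the *cells* we mean a finite Borel partition $\mathcal I$ of $\bigcup_iA_i$ such that every $A_i$ is a union of cells. We call the data *interval-censored* if each $A_i$ has the form $(l_i,r_i]\cap R$, with infinite endpoints allowed. In that case the cells are taken to be the intervals cut out by the endpoints, of which there are at most $2m$. Let $\tau$ be the least number of points such that every $A_i$ contains one of them. Right censoring has $\tau=1$. Under (C1), put

$$a=\min\Big\{1,\ \min_{I\in\mathcal I}\underline\alpha(I)\Big\}.$$

THEOREM 1. *Assume* (C1) *and* (C2), *with $\underline\alpha\ge c_0\lambda$ on $J$. Fix $\zeta\ge2$ and $\tau_0\ge3$, and consider data sets of size $n$ with $a\ge n^{-\zeta}$. As $n\to\infty$, the supremum of $\log T$ is bounded above and below by positive constant multiples of*

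(i) *$\log n$, over right-censored data;*

(ii) *$n^{1/3}(\log n)^{2/3}$, over interval-censored data with $\tau\le\tau_0$;*

(iii) *$n\log n$, over arbitrary censoring sets.*

*The same holds with $1/\gamma$ in place of $T$.*

The proof is completed at the end of Section 4. From now on $c$ and $C$ denote positive constants that depend only on the prior and on the objects in (C1) and (C2).

**3. Two data sets on which the algorithm is slow.** The first example imitates the bottleneck of the mean-field Ising model at low temperature. The second adapts the bottleneck for independent sets in random bipartite graphs [Dyer, Frieze and Jerrum (2002)].

THEOREM 2. *Assume* (C2). *For every sufficiently large $n$ there are data sets with $m=n$ of each of the following kinds:*

(i) *the data are interval-censored, $\tau\le3$, and $\gamma\le\exp\{-cn^{1/3}(\log n)^{2/3}\}$;*

(ii) *each $A_i$ is a union of two intervals, and $\gamma\le\exp\{-cn\log n\}$.*

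*In both cases every cell contains a subinterval of $J$ of length at least $c/n$.*

PROOF OF (i). In outline, one part of the data fixes the mass of each of $2K$ pairs of adjacent cells. The prior tends to put the mass of a pair into just one of its two cells, so that each pair behaves like a spin. A second part of the data favors agreement between the spins.

*The data.* Shrink $J$ so that $c_1\lambda(J)\le\frac12\inf_\theta M_\theta$, and cut it into five equal parts. Cut the second and the fourth into $2K$ equal half-open *small cells* each. The rest of $R$ consists of three intervals, the *large cells*. Give each small cell weight $\omega=1$ and each large cell weight $\omega=100K$, and extend $\omega$ additively. The total weight is $N=304K$.

In each of the two subdivided parts, number the grid points $0,\dots,2K$. Call the odd-numbered points *sites*. There are $K$ left sites, $K$ right sites and $2K+2$ even points.

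To use a partition of $R$ with multiplicity $j$ will mean to include, for each of its parts $A$, exactly $j\omega(A)$ observations censored to $A$. We use:

- for each even point $t$, the partition $\{(-\infty,t],(t,\infty)\}$, with multiplicity $j_1=\lceil4\cdot10^4N\log K\rceil$;
- for each left site $s$ and right site $t$, the partition $\{(-\infty,s],(s,t],(t,\infty)\}$, with multiplicity $j_2=\lfloor\frac12\log K\rfloor$.

This makes $n_K=N\{(2K+2)j_1+K^2j_2\}\asymp K^3\log K$ observations. Take the largest $K$ with $n_K\le n$, and censor the remaining observations to $R$. Every censoring set contains a large cell, so $\tau\le3$. Put

$$\kappa=K\log K\asymp n^{1/3}(\log n)^{2/3}.$$

*The likelihood.* Write $e(A)=NF(A)-\omega(A)$, $y_t=e((-\infty,t])$ and $\phi(x)=x-\log(1+x)\ge0$. The $e(A)$ sum to zero over any partition, so $L(F)$ is proportional to $\exp(-U_1-U_2)$, where

$$U_k=j_k\sum_{\text{partitions of kind }k}\ \sum_A\omega(A)\,\phi\Big(\frac{e(A)}{\omega(A)}\Big).$$

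Uniformly for $|e|\le3$ and $\omega\ge100K$ we have $\omega\phi(e/\omega)=(1+o(1))e^2/(2\omega)$. Also, $\phi$ increases as its argument moves away from zero. For large $K$ this has two consequences.

First, an even point with $|y_t|>0.01$ contributes at least $10^{-4}j_1/N\ge4\log K$ to $U_1$. Second, the parts of a three-part partition have weights in $[100K,104K]$. So if $|y_s|,|y_t|\le3/2$, the pair $(s,t)$ contributes to $U_2$ between $(1+o(1))/1.04$ and $1+o(1)$ times

$$\frac{\log K}{400K}\big\{y_s^2+(y_t-y_s)^2+y_t^2\big\}.\tag{3.1}$$

Let $Y$ be the average over the left sites of $y_s$ truncated to $[-1,1]$. Put $S_+=\{Y>\frac14\}$, $S_-=\{Y<-\frac14\}$ and $S_0=\{|Y|\le\frac14\}$. Let $\tilde\Pi(S)$ be the prior expectation of $1_S\exp(-U_1-U_2)$. The posterior is proportional to $\tilde\Pi$, and $\Pi(S)\ge\tilde\Pi(S)$. We will show that

$$\tilde\Pi(S_\pm)\ge\exp\big\{-(2+\tfrac2{400}+o(1))\kappa\big\},\tag{3.2}$$

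$$\tilde\Pi(S_0)\le\exp\big\{-(2+\tfrac3{400}-o(1))\kappa\big\}.\tag{3.3}$$

*Proof of* (3.2). Consider the target masses $2/N$ for the cell to the left of each site, $0$ for the cell to its right, and $100K/N$ for each large cell. They give $y=1$ at the sites and $y=0$ at the even points.

Fix $\theta\in\Theta_1$, and merge the $2K$ cells with target $0$ into one class, of mass $p_0$. As coordinates on the resulting simplex take $p_0$ and the first $2K+2$ partial sums, from left to right, of the other $2K+3$ masses. The Jacobian is $1$. With $\delta=1/\log K$, consider the box in which every coordinate is within $\delta/N$ of its target.

In the Dirichlet density, a class with parameter $b$ and mass $p$ contributes the factor $p^{b-1}/\Gamma(b)$. On the box this factor is at least $c$ for each unmerged small cell, since $b\asymp p\asymp1/K$. The same holds for each large cell, since $b\asymp p\asymp1$. The merged class has $b\asymp1$, so its factor integrates to at least $c(\delta/N)^C$. The box therefore has probability at least

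$$c^K(\delta/N)^{2K+2+C}=\exp\{-(2+o(1))\kappa\}.$$

On the box every $y_t$ is within $2\delta$ of its target. Hence $F\in S_+$ and $U_1=O(\delta^2\kappa)$, while $U_2\le(2+o(1))\kappa/400$ by (3.1). Integrating over $\Theta_1$ gives (3.2) for $S_+$. Exchanging the two cells at each site gives it for $S_-$.

*Proof of* (3.3). Call a small cell *heavy* if its mass exceeds $0.01/N$. Call a site *loose* if $|y|>0.01$ at one of the two adjacent even points. A site that is not loose has total mass at least $1.98/N$ in its two cells, so at least one of them is heavy. Call it *split* if both are heavy and *pure* otherwise. At a pure site, $y$ is within $0.02$ of $1$ or of $-1$.

Given $\theta$, stick-breaking bounds the masses of any $h$ specified small cells by independent Beta$(b,b')$ variables, with $b\le C/K$ and $\frac12\inf M_\theta\le b'\le\sup M_\theta$. Such a variable has density at most $Cb\,x^{-1}(1-x)^{b'-1}$, so it exceeds $0.01/N$ with probability at most $C(\log K)/K$. The prior probability that at least $h$ of the $4K$ small cells are heavy is therefore at most

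$$2^{4K}\{C(\log K)/K\}^h\le K^{-h}e^{o(\kappa)}.$$

Suppose there are $h_1$ loose sites and $h_2$ split sites. Then at least $2K-h_1+h_2$ cells are heavy. Also, at least $h_1/2$ even points have $|y|>0.01$, so $U_1\ge2h_1\log K$. The prior expectation of $e^{-U_1}$ on this event is thus at most

$$K^{-2K-h_1-h_2}e^{o(\kappa)}.\tag{3.4}$$

There are $O(K^2)$ pairs $(h_1,h_2)$. Those with $h_1+h_2\ge K/100$ contribute no more than the right side of (3.3).

Now suppose that $h_1+h_2<K/100$ and $|Y|\le\frac14$. If $h_+$ left sites are pure and positive, then $K/4\ge KY\ge0.98h_+-(K-h_+)$, so $h_+\le0.64K$. Hence at least $0.35K$ left sites are pure and negative. By symmetry, at least $0.35K$ are pure and positive. Summed over pairs of pure sites, the expression in braces in (3.1) is therefore at least

$$K^2\big\{2(0.99)^2(0.98)^2+(0.99)(0.35)(1.96)^2\big\}>3.2K^2.$$

Since $3.2/1.04>3$, we get $U_2\ge3\kappa/400$ for large $K$. With (3.4) this proves (3.3).

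*The chain rarely jumps over $S_0$.* Let $F\to\mathbf X\to F'$ be one stationary step, and let $\hat F$ be the empirical distribution function of $\mathbf X$. Suppose the step goes from $S_+$ to $S_-$ or conversely. Then at some left site $s$ one of $F(s)$ and $F'(s)$ differs from $\hat F(s)$ by more than $1/(4N)$.

Both $(F,\mathbf X)$ and $(F',\mathbf X)$ have the posterior distribution. Given $(\theta,\mathbf X)$, the variable $F(s)$ is Beta with parameter sum $M_\theta+n$, and its mean is within $M_\theta/n$ of $\hat F(s)$. A Beta$(b,b')$ variable is sub-Gaussian with variance proxy $1/\{4(b+b'+1)\}$ [Marchal and Arbel (2017), Theorem 1]. Since $n/N^2\ge8\cdot10^4\kappa$, for large $K$ the probability of such a jump is at most

$$4K\exp\{-2n/(25N^2)\}\le e^{-4\kappa}.$$

Applying (2.2) to the less probable of $S_+$ and $S_-$, and using (3.2) and (3.3), we obtain

$$\gamma\le\frac{2\{\Pi(S_0)+e^{-4\kappa}\}}{\min\{\Pi(S_+),\Pi(S_-)\}}\le\exp\big\{-(\tfrac1{400}-o(1))\kappa\big\}.\qquad\square$$

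PROOF OF (ii). Let $K=\lfloor n/10\rfloor$, and join $K$ left vertices to $K$ right vertices by ten independent uniform perfect matchings. The probability that some set of at least $K/2$ left vertices has at most $3K/4$ neighbors is at most $4^K(3/4)^{5K}<1$. Fix an outcome with no such set. Add edges of an eleventh matching until there are $n$ edges.

Cut $J$ into $2K$ equal cells $I_v$, one for each vertex. For each edge $vv'$ include one observation censored to $I_v\cup I_{v'}$. A state assigns each edge to one of its endpoints. Let $N_v\le11$ be the number of edges assigned to $v$, and let $O=\{v:N_v>0\}$. The prior probability of a given assignment is

$$\int\frac{\prod_{v\in O}(\alpha_\theta(I_v))_{N_v}}{(M_\theta)_n}\,\nu(d\theta),$$

which by (C2) is within a factor $e^{CK}$ of $K^{-|O|}/n!$. Let $S$ be the event that $O$ contains more than $K/2$ left vertices. The all-left and all-right assignments show that $Z\pi(S)$ and $Z\pi(S^c)$ are both at least $K^{-K}e^{-CK}/n!$.

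Consider a step from an assignment with occupied set $O$ to a given assignment with occupied set $O'$. Given $\theta$, the masses $F(I_v)$ are proportional to independent Gamma variables $G_v$ with shapes $\alpha_\theta(I_v)+N_v$. For each $v\in O'\setminus O$ choose an edge that moves to $v$. Its other endpoint $v^*$ lies in $O$. The step has probability at most

$$E\prod_{v\in O'\setminus O}\frac{G_v}{G_v+G_{v^*}}\le E\prod_{v\in O'\setminus O}\Big(\frac{G_v}{G_{v^*}}\Big)^{1/22}\le K^{-|O'\setminus O|}e^{CK}.$$

Here we used $EG_v^{1/22}\le C/K$ for $v\notin O$, and $EG_v^{-j/22}\le C$ for $v\in O$ and $j\le11$.

If the step goes from $S$ to $S^c$, then at least $K/2$ left vertices lie outside $O'$, and all their neighbors lie in $O'$. So $|O\cup O'|\ge K/2+3K/4$. Summing over the $4^n$ pairs of assignments and applying (2.2) gives $\gamma\le K^{-K/4}e^{CK}$. □

**4. Rate of convergence of the algorithm.** We proceed in three steps. Theorem 3 bounds the spectral gap in terms of any set of cells on which the likelihood can be nearly maximized. Lemma 2 finds a small such set for interval-censored data. Proposition 1 passes from the gap to a bound that holds for every starting point.

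We begin with the log-concave case, for which we need two published results.

The first is an isoperimetric inequality of Lovász and Vempala (2007). For interior points $p,p'$ of a convex body, let $q,q'$ be the endpoints of the chord through them, in the order $q,p,p',q'$. Define

$$d(p,p')=\frac{|p-p'|\,|q-q'|}{|q-p|\,|p'-q'|}.$$

If a probability measure $\mu$ has a log-concave density whose support is the body, then every measurable partition $S_1,S_2,S_3$ of the body satisfies $\mu(S_3)\ge d(S_1,S_2)\mu(S_1)\mu(S_2)$.

The second is Cheeger's inequality [Lawler and Sokal (1988)]. If a $\mu$-reversible kernel $\tilde P$ satisfies $\int_S\tilde P(p,S^c)\,\mu(dp)\ge h\,\mu(S)\mu(S^c)$ for all $S$, then its spectral gap is at least $h^2/8$.

We combine them by the standard argument of Lovász (1999).

LEMMA 1. *Let $G_1,\dots,G_k$ be probability measures such that every $A_i$ has positive mass under one of them, and put $F_p=\sum_jp_jG_j$. Let $(p,\mathbf X)$ have joint distribution proportional to $\prod_jp_j^{b_j-1}\,dp\,F_p^\times(d\mathbf x)$, where $p$ ranges over the simplex and all $b_j\ge1$. Then for bounded $f$,*

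$$\operatorname{Var}f(\mathbf X)\le2^{15}m^2\,E\operatorname{Var}\{f(\mathbf X)\mid p\}.$$

PROOF. The marginal distribution $\mu$ of $p$ has a log-concave density, since each $F_p(A_i)$ is linear in $p$. On the simplex,

$$1+d(p,p')=\max_j(p_j/p_j')\,\max_j(p_j'/p_j).$$

Hence $(F_p)_{A_i}\ge(1+d(p,p'))^{-1}(F_{p'})_{A_i}$. The conditional distributions of $\mathbf X$ given $p$ and given $p'$ are therefore within $m\,d(p,p')$ in total variation. The same is then true of $\tilde P(p,\cdot)$ and $\tilde P(p',\cdot)$, where $\tilde P$ is the kernel of the $p$-chain in the two-block Gibbs sampler.

Given $S$, let $S_1=\{p\in S:\tilde P(p,S^c)<\frac14\}$ and $S_2=\{p\in S^c:\tilde P(p,S)<\frac14\}$, and let $S_3$ be the rest. Then $d(S_1,S_2)\ge1/(2m)$. By reversibility, $\int_S\tilde P(p,S^c)\,\mu(dp)\ge\mu(S_3)/8$.

We claim that $\mu(S_3)\ge\mu(S)\mu(S^c)/(8m)$. This is immediate if $\mu(S_1)<\mu(S)/2$ or $\mu(S_2)<\mu(S^c)/2$, and otherwise it follows from the isoperimetric inequality. So $\tilde P$ has gap at least $(64m)^{-2}/8$, and the $\mathbf X$-chain has the same gap. □

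We now define the likelihood that has to be nearly maximized. Let $Q=\sum_lq_l\delta_{z_l}$, where the $q_l$ are independent Gamma$(u_l,1)$ variables; $Q=0$ if there are no uncensored observations. For $w\in[0,\infty)^{\mathcal I}$ put $|w|=\sum_Iw_I$, $w(A_i)=\sum_{I\subset A_i}w_I$ and

$$\Psi(w)=E\prod_{i=1}^m\{Q(A_i)+w(A_i)\},\qquad\Psi^*=\sup_w\Psi(w)e^{-|w|}.$$

We have

$$\Psi(tw)\le t^m\Psi(w)\quad\text{for }t\ge1.\tag{4.1}$$

Since $t^me^{-tm}\le e^{-m}$, it follows that the supremum is attained at some $w$ with $|w|\le m$. The *deficit* $\Delta\in[0,\infty]$ of distinct cells $I_1,\dots,I_r$ is defined by

$$e^{-\Delta}\Psi^*=\sup\big\{\Psi(w)e^{-|w|}:\ w\text{ vanishes outside }I_1,\dots,I_r\big\}.$$

When $n_u=0$, this is the loss in maximum log likelihood caused by confining $F$ to these cells.

The next theorem uses neither (C1) nor (C2).

THEOREM 3. *Let $\Theta_0\subset\Theta$ be measurable, and suppose that $\alpha_\theta\ge\underline\alpha$ and $M_\theta\le M$ for $\theta\in\Theta_0$, for some measure $\underline\alpha$ and some number $M$. Let $I_1,\dots,I_r$, $r\ge1$, be distinct cells of positive $\underline\alpha$-measure with finite deficit $\Delta$, and put*

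$$\Lambda=\frac{2^{18}(m+1)^{M+2}\,(M+n)_{r+1}\,e^{\Delta}}{\underline\alpha(R)\prod_{k=1}^r\underline\alpha(I_k)}.$$

*Then for every bounded measurable $f$,*

$$\inf_{t\in R}E_\Pi\big[(f(\mathbf X)-t)^2\,1\{\theta\in\Theta_0\}\big]\le\Lambda\,\mathcal E(f).\tag{4.2}$$

*In particular, $\gamma\ge\Lambda^{-1}\inf_{\mathbf x}\nu_{\mathbf x}(\Theta_0)$.*

PROOF. We work with unnormalized random measures, because adding mass to $G$ can only increase $G^\times$. Given $\theta$, let $Q$, $\sigma\sim\text{Gamma}(M_\theta,1)$ and $D\sim\mathcal D_{\alpha_\theta}$ be independent. Then $G=Q+\sigma D$ is a gamma process with shape $\beta_\theta$. That is, $G/|G|\sim\mathcal D_{\beta_\theta}$, independently of $|G|\sim\text{Gamma}(M_\theta+n_u,1)$.

Let $\varphi(G)$ be $L(G)$ times the variance of $f$ under $\bigotimes_iG_{A_i}$, with $\varphi(G)=0$ if $L(G)=0$. This functional is homogeneous of degree $m$. Put $\bar\nu(d\theta)=\nu'(d\theta)/\{Z(M_\theta+n_u)_m\}$. By (2.1),

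$$\Pi(d\theta,d\mathbf x)=\bar\nu(d\theta)\,EG^\times(d\mathbf x),\qquad\mathcal E(f)=\int E\varphi(G)\,\bar\nu(d\theta).\tag{4.3}$$

*Step 1: comparison within a log-concave family.* Fix $\theta\in\Theta_0$, $D$ and $\mathbf y\in\prod_kI_k$. Let $W_0,\dots,W_r$ be further independent standard exponential variables, and put

$$G_1=Q+\sum_{k=1}^rW_k\delta_{y_k},\qquad G_2=Q+(\sigma+W_0)D+\sum_{k=1}^rW_k\delta_{y_k}.$$

Let $\mu_0,\mu_1,\mu_2$ be the expectations of $G^\times,G_1^\times,G_2^\times$ given $D$. Then $\mu_0\le\mu_2$ and $\mu_1\le\mu_2$. Note that $\mu_1$ depends on $\mathbf y$ only, and not on $\theta$ or $D$.

The function $\Psi$ is increasing, and $\Pr\{W_k\ge w_k\text{ for }1\le k\le r\}=\exp(-\sum_kw_k)$. Hence $|\mu_1|\ge e^{-\Delta}\Psi^*$. Next let $w^D$ be the vector of cell masses of $D$, so that $|w^D|\le1$. By (4.1),

$$|\mu_0|=E\Psi(\sigma w^D)\le e\,E\Psi\Big(\frac{m\sigma w^D}{m+1}\Big)\le e\,\Psi^*E\exp\Big(\frac{m\sigma}{m+1}\Big)\le e(m+1)^M\Psi^*.$$

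The measure $G_2/|G_2|$ is independent of $|G_2|$. It is a mixture of the $\delta_{z_l}$, $D$ and the $\delta_{y_k}$, with Dirichlet weights whose parameters $u_1,\dots,u_d,M_\theta+1,1,\dots,1$ are all at least $1$. Every $A_i$ is charged by some component, because $|\mu_1|>0$. Let $t_1=t_1(\mathbf y)$ and $t_2$ be the means of $f$ under the normalized $\mu_1$ and $\mu_2$. Lemma 1 gives

$$V:=\int(f-t_2)^2\,d\mu_2\le2^{15}m^2E\{\varphi(G_2)\mid D\}.$$

Since $\mu_1\le\mu_2$, we have $|\mu_1|(t_1-t_2)^2\le V$. Since also $\mu_0\le\mu_2$,

$$\int(f-t_1(\mathbf y))^2\,d\mu_0\le2\Big(1+\frac{|\mu_0|}{|\mu_1|}\Big)V\le2^{18}(m+1)^{M+2}e^\Delta E\{\varphi(G_2)\mid D\}.\tag{4.4}$$

*Step 2: the cost of the added atoms.* For any nonnegative functional $\psi$, conjugacy of the gamma process [Lo (1982)] gives

$$E\{\psi(G)G(I)\}=\int_IE\psi(G+W_1\delta_y)\,\beta_\theta(dy).$$

This is the Dirichlet posterior formula combined with size-biasing of $|G|$. The $I_k$ are disjoint, so we may apply it $r$ times. As $\underline\alpha\le\beta_\theta$, we get

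$$\int_{\prod_kI_k}E\psi\Big(G+\sum_{k=1}^rW_k\delta_{y_k}\Big)\prod_k\underline\alpha(dy_k)\le E\Big\{\psi(G)\prod_kG(I_k)\Big\}\le E\{|G|^r\psi(G)\}.$$

Take $\psi(G)=|G|\varphi(G)$. The variable $\sigma+W_0$ has the size-biased distribution of $\sigma$, so

$$E\varphi(G_2)=\frac1{M_\theta}E\Big\{\sigma\,\varphi\Big(G+\sum_{k=1}^rW_k\delta_{y_k}\Big)\Big\}\le\frac1{\underline\alpha(R)}E\psi\Big(G+\sum_{k=1}^rW_k\delta_{y_k}\Big).$$

By homogeneity, $E\{|G|^{r+1}\varphi(G)\}=(M_\theta+n)_{r+1}E\varphi(G)$. Therefore

$$\int_{\prod_kI_k}E\varphi(G_2)\prod_k\underline\alpha(dy_k)\le\frac{(M+n)_{r+1}}{\underline\alpha(R)}E\varphi(G).\tag{4.5}$$

*Step 3: averaging.* Integrate (4.4) over $D$, then over $\theta\in\Theta_0$ with respect to $\bar\nu$, and finally over $\mathbf y$ with respect to the probability measure $\bigotimes_k\underline\alpha_{I_k}$. Since $t_1(\mathbf y)$ does not depend on $(\theta,D)$, (4.3) shows that the left side is at least the infimum in (4.2). By (4.5) and (4.3), the right side is at most $\Lambda\mathcal E(f)$. The last assertion of the theorem follows by conditioning on $\mathbf X$. □

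REMARKS.

1. Inequality (4.2) yields a weak Poincaré inequality in the sense of Röckner and Wang (2001), and hence a rate with no compactness assumption. Let $\varepsilon=\Pi\{\theta\notin\Theta_0\}$ and $0\le f\le1$. Then $\operatorname{Var}f\le\Lambda\mathcal E(f)+\varepsilon$. Also $\operatorname{Var}f-\operatorname{Var}Pf\ge\mathcal E(f)$, because $P$ is nonnegative. Iterating gives $\operatorname{Var}P^kf\le\varepsilon+e^{-k/\Lambda}$. So if $\mathbf X^{(0)}$ has density $g$ with respect to $\pi$, the total variation distance after $k$ steps is at most $\|g\|_{L^2(\pi)}(\varepsilon+e^{-k/\Lambda})^{1/2}$.

2. Suppose the $\alpha_\theta$ have continuous densities that are positive on the $A_i$, and $\lambda(A_i)>0$ for each $i$. Then $\varepsilon$ can be made arbitrarily small. Indeed, choose cells of positive Lebesgue measure so that each $A_i$ contains one, and a compact subset of positive measure in each. Let $\underline\alpha$ be $\lambda/j$ restricted to these subsets. The sets $\{\theta:\alpha_\theta\ge\underline\alpha,\ M_\theta\le j\}$ increase to $\Theta$ as $j\to\infty$.

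We next bound the deficit for intervals. The proof is a stratified form of Maurey's random rounding [Pisier (1981)]. A little extra mass at the $\tau$ points that meet the intervals pays for all the rounding errors at once.

LEMMA 2. *For interval-censored data and any $b>0$, there are $r\le3\sqrt{\tau m/b}+3\tau$ cells with deficit at most $20\tau b$.*

PROOF. Let $w$ attain $\Psi^*$, with $|w|\le m$. Lay the cells out in order along $[0,|w|]$, giving cell $I$ a closed segment of length $w_I$. Then $A_i$ corresponds to a segment $\tilde A_i$ of length $g_i=w(A_i)$.

Choose $\tau$ *special* cells such that every $A_i$ contains one, and choose a point in the segment of each. Call these points, together with $0$ and $|w|$, *anchors*. Between consecutive anchors $v<v'$, mark those of the points $v+j^2b$ and $v'-j^2b$, $j=0,1,\dots$, that lie in $[v,v']$. The marks cut $[v,v']$ into at most $2\sqrt{(v'-v)/b}+1$ *blocks*. By the Cauchy–Schwarz inequality there are at most $2\sqrt{(\tau+1)m/b}+\tau+1$ blocks in all.

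Independently for each block, pick a uniform point in it, and give the whole length of the block to the cell whose segment contains that point. Then add $20b$ to each special cell. The resulting vector $w'$ has $|w'|=|w|+20\tau b$, and at most $3\sqrt{\tau m/b}+3\tau$ of its coordinates are nonzero. It remains to show that $\Psi(w')\ge\Psi(w)$ for some outcome.

We have $w'(A_i)\ge g_i+20b+\xi_i$, where $\xi_i$ is the rounding error. This error is a sum of at most two independent centered terms, coming from the blocks whose interiors contain an endpoint of $\tilde A_i$. Since $\tilde A_i$ contains an anchor, the nearest anchor on the inner side of such an endpoint is within distance $g_i$. So the block has length at most $(2j+1)b$ for some $j$ with $j^2b\le g_i$, and hence at most $2\sqrt{g_ib}+b$. It follows that

$$|\xi_i|\le4\sqrt{g_ib}+2b\le\tfrac12(g_i+20b),\qquad E\xi_i^2\le\tfrac12\big(2\sqrt{g_ib}+b\big)^2\le20b(g_i+20b).$$

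Let $q\ge0$ with $q+g_i>0$, and put $x=q+g_i+20b$. Using $\log(1+t)\ge t-t^2$ for $|t|\le\frac12$, we obtain

$$E\log\{q+w'(A_i)\}\ge\log x-\frac{20b}x\ge\log(x-20b)=\log(q+g_i).\tag{4.6}$$

Let $\tilde E$ denote expectation over $Q$ under the distribution tilted by $\prod_i\{Q(A_i)+g_i\}/\Psi(w)$. By Jensen's inequality,

$$\log\frac{\Psi(w')}{\Psi(w)}\ge\sum_i\tilde E\log\frac{Q(A_i)+w'(A_i)}{Q(A_i)+g_i}.$$

Each integrand is at least $-\log2$, so we may average over the rounding first. By (4.6) the average of the right side is nonnegative. Some outcome therefore has $\Psi(w')\ge\Psi(w)$. □

A spectral gap does not by itself control $T$. The starting values survive any number of steps with positive probability, so $P^k(\mathbf x,\cdot)$ generally has a part that is singular with respect to $\pi$. The next result deals with this.

PROPOSITION 1. *If* (C1) *holds and $a>0$, then $T\le(n/a)^C/\gamma$.*

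PROOF. Put $M=\overline\alpha(R)$. Given $\theta$ and the current state, $F$ is Dirichlet with parameter $\beta'=\beta_\theta+\sum_i\delta_{X_i}$. The vector of cell masses of $F$ and the normalized restrictions $F_I$ are mutually independent, and $F_I$ is Dirichlet with parameter $\beta'|_I$. We may therefore generate step 2 by first choosing the cell of every coordinate, and then drawing the values in each cell $I$ from a Pólya urn with parameter $\beta'|_I$ [Blackwell and MacQueen (1973)]. Each value is either a repeat or a *fresh draw* from the nonatomic part. Given everything that precedes it, the probability that a given value is a fresh draw lying in $B$ is at most $\overline\alpha(B)/a$.

*The starting values disappear.* Let $B_0$ be the set of starting values that differ from $z_1,\dots,z_d$. For a cell $I$, let $N_k$ be the number of coordinates in $I$ at time $k$. Let $\eta_k$ be the fraction of these that lie in $B_0$, with $\eta_k=0$ if $N_k=0$. Since $\beta_\theta(B_0)=0$, the description above gives

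$$E(\eta_{k+1}\mid\mathbf X^{(k)})\le\frac{\eta_kN_k}{N_k+a}\le\frac m{m+a}\,\eta_k.$$

At most $m$ cells meet $B_0$, and a nonzero $\eta_k$ is at least $1/m$. So some coordinate lies in $B_0$ at time $k$ with probability at most $m^2\{m/(m+a)\}^k$. This is at most $1/16$ at time $k_1=\lceil(1+m/a)\log(16m^2)\rceil$.

*Most of what remains has a bounded density.* Put $N_*=k_1m/a$ and $t=1+16N_*\int\log\rho\,d\overline\alpha$. By Markov's inequality, the probability that some fresh draw up to time $k_1$ has $\log\rho>t$ is at most $1/16$. Let $\mu$ be the distribution of $\mathbf X^{(k_1)}$ restricted to the event that neither of these two failures occurs. Then $|\mu|\ge7/8$.

The *pattern* of a state records which coordinates equal each $z_l$, and how the others fall into $p\le m$ classes of tied values. A state is determined by its pattern and the vector of these $p$ values. Fix a pattern and a Borel set $B$ of admissible vectors. On the good event the $p$ values are distinct fresh draws, made at $p$ of the $k_1m$ opportunities. Summing over the choices of these opportunities and conditioning successively, we get

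$$\mu(\text{pattern},B)\le N_*^p\,\overline\alpha^{\otimes p}\big(B\cap\{\log\rho\le t\}^p\big)\le(N_*e^t)^m\,\underline\alpha^{\otimes p}(B).$$

On the other hand, (2.1), the Pólya urn formula and $Z\le1$ give

$$\pi(\text{pattern},B)\ge(M+n)^{-m}\,\underline\alpha^{\otimes p}(B).$$

Thus $\mu\le e^H\pi$, where $H=m\log\{N_*e^t(M+n)\}\le(n/a)^C$.

By the Cauchy–Schwarz inequality, $|\mu P^k(S)-|\mu|\pi(S)|\le e^{H/2-\gamma k}$ for every $S$. This is below $1/8$ once $k\ge(H/2+3)/\gamma$. The discarded mass contributes at most a further $1/8$. Hence $T\le k_1+\lceil(H/2+3)/\gamma\rceil$. □

We can now give the upper bounds for an individual data set.

THEOREM 4. *Assume* (C1) *and $a>0$, and put $\ell=\log(n/a)$. Then* (2.3) *holds from every starting point, with*

(i) *$\log T\le C\ell$ if $\tau=1$, and in particular for right-censored data;*

(ii) *$\log T\le C\big(\tau^{2/3}m^{1/3}\ell^{2/3}+\tau\ell\big)$ for interval-censored data;*

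(iii) *$\log T\le Cm\ell$ for arbitrary censoring sets.*

PROOF. Apply Theorem 3 with $\Theta_0=\Theta$ and $M=\overline\alpha(R)$, and then Proposition 1. For any $r$ cells with $1\le r\le2m$ this gives

$$\log T\le\Delta+Cr\ell.$$

For (i), take one cell contained in every $A_i$. Moving all of $w$ to this cell cannot decrease $\Psi$, so $\Delta=0$.

For (ii), use Lemma 2 with $b=(m/\tau)^{1/3}\ell^{2/3}$.

For (iii), choose one cell in each $A_i$, and let $w'$ equal $1$ on the chosen cells and $0$ elsewhere. If $|w|\le m$, then $Q(A_i)+w(A_i)\le m\{Q(A_i)+w'(A_i)\}$. Hence $\Psi^*\le m^m\Psi(w')$, and $\Delta\le m\log m+m$. □

PROOF OF THEOREM 1. Since $\ell\le(1+\zeta)\log n$, the upper bounds for $T$ follow from Theorem 4. By (2.4), they also hold for $1/\gamma$, and it suffices to prove the lower bounds for $1/\gamma$. The data sets of Theorem 2 have $a\ge c/n$, which settles (ii) and (iii).

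For (i), let all $n$ observations be censored to $A=(\inf J,\infty)$, and let $J'$ be the interior of the left half of $J$. Under the posterior, given $\theta$, the variable $F_A(J')$ is Beta with parameters $\alpha_\theta(J')$ and $\alpha_\theta(A\setminus J')$. These are bounded away from $0$ and $\infty$, so its variance is at least $c$. Given $(\theta,\mathbf X)$, it is Beta with parameter sum at least $n$ and with mean within $C/n$ of the empirical frequency of $J'$. So its conditional variance given $\mathbf X$ is at most $C/n$. Using it as a test function for the $(\theta,F)$-chain gives $\gamma\le C/n$. □

**5. Remarks on the scope of the results.** Condition (C1) cannot simply be dropped from Theorem 4. Take the exponential family with constant $M_\theta$ and a Gamma prior, and suppose that only the largest observation is censored, on the right. Its imputed value $X$ either stays where it is or is replaced by the censoring time plus an exponential variable of rate $\theta$. Here $\theta$ is Gamma with fixed shape and with rate at least $X$. So $X^{(k)}/X^{(0)}$ is bounded below by a positive random variable whose distribution does not depend on $X^{(0)}$. Letting $X^{(0)}\to\infty$ shows that $T=\infty$.

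Theorem 3 and the remarks after it still apply to this prior. Suppose in addition that all the $A_i$ and $z_l$ lie in a fixed compact subinterval of $(0,\infty)$. Then $\nu_{\mathbf x}$ is Gamma with shape at least $1$ and with mean bounded away from $0$ and $\infty$. A fixed compact $\Theta_0$ therefore has $\nu_{\mathbf x}(\Theta_0)\ge\frac12$ for all $\mathbf x$. The three bounds of Theorem 4 then hold for $\log(1/\gamma)$, with $\underline\alpha$ a multiple of Lebesgue measure on that subinterval.

For interval-censored data we have not determined the worst-case order when $\tau=2$, which includes doubly censored data, or when $\tau$ grows with $n$. Theorem 4(ii) applies in both cases but need not be sharp. Finally, Theorem 2 concerns specially constructed data. It rules out a polynomial guarantee for interval censoring, but it does not show that the algorithm is slow on typical samples.

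## REFERENCES

ANTONIAK, C. (1974). Mixtures of Dirichlet processes with applications to Bayesian nonparametric problems. *Ann. Statist.* **2** 1152–1174.

ATHREYA, K. B., DOSS, H. and SETHURAMAN, J. (1996). On the convergence of the Markov chain simulation method. *Ann. Statist.* **24** 69–100.

BLACKWELL, D. and MACQUEEN, J. B. (1973). Ferguson distributions via Pólya urn schemes. *Ann. Statist.* **1** 353–355.

CUI, J. and QIN, Q. (2025). Convergence analysis of data augmentation algorithms in Bayesian lasso models with log-concave likelihoods. arXiv:2512.20041.

DOSS, H. (1994). Bayesian nonparametric estimation for incomplete data via successive substitution sampling. *Ann. Statist.* **22** 1763–1786.

DOSS, H. and HUFFER, F. W. (2003). Monte Carlo methods for Bayesian analysis of survival data using mixtures of Dirichlet process priors. *J. Comput. Graph. Statist.* **12** 282–307.

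DOSS, H., HUFFER, F. W. and LAWSON, K. L. (1997). Bayesian nonparametric estimation via Gibbs sampling for coherent systems with redundancy. *Ann. Statist.* **25** 1109–1139.

DYER, M., FRIEZE, A. and JERRUM, M. (2002). On counting independent sets in sparse graphs. *SIAM J. Comput.* **31** 1527–1541.

FERGUSON, T. S. (1973). A Bayesian analysis of some nonparametric problems. *Ann. Statist.* **1** 209–230.

GROENEBOOM, P. and WELLNER, J. A. (1992). *Information Bounds and Nonparametric Maximum Likelihood Estimation.* Birkhäuser, Basel.

LAWLER, G. F. and SOKAL, A. D. (1988). Bounds on the $L^2$ spectrum for Markov chains and Markov processes: a generalization of Cheeger's inequality. *Trans. Amer. Math. Soc.* **309** 557–580.

LEE, H. and ZHANG, K. (2024). Fast mixing of data augmentation algorithms: Bayesian probit, logit, and lasso regression. arXiv:2412.07999.

LIU, J. S., WONG, W. H. and KONG, A. (1994). Covariance structure of the Gibbs sampler with applications to the comparisons of estimators and augmentation schemes. *Biometrika* **81** 27–40.

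LO, A. Y. (1982). Bayesian nonparametric statistical inference for Poisson point processes. *Z. Wahrsch. Verw. Gebiete* **59** 55–66.

LOVÁSZ, L. (1999). Hit-and-run mixes fast. *Math. Program.* **86** 443–461.

LOVÁSZ, L. and VEMPALA, S. (2007). The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms* **30** 307–358.

MARCHAL, O. and ARBEL, J. (2017). On the sub-Gaussianity of the Beta and Dirichlet distributions. *Electron. Commun. Probab.* **22**, no. 54.

PETRONE, S., ROBERTS, G. O. and ROSENTHAL, J. S. (1999). A note on convergence rates of Gibbs sampling for nonparametric mixtures. *Far East J. Theor. Stat.* **3** 213–225.

PISIER, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle 1980–1981*, Exp. V. École Polytechnique, Palaiseau.

RÖCKNER, M. and WANG, F.-Y. (2001). Weak Poincaré inequalities and $L^2$-convergence rates of Markov semigroups. *J. Funct. Anal.* **185** 564–603.
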